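# On the heavy-tailed running time of trust region algorithms with infeasibility control

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Pu, and later Zhu, replaced the penalty function or filter of trust region SQP by a control set, a list of $l$ past constraint violations. We study the number $T$ of iterations needed to approach a local minimizer from a random start. Our problems have $n$ variables, nondegenerate KT points, and $m<n$ regular equality constraints, some linear combination of which is strongly convex. For the model Hessian $bI$ with $b$ large, a nearly feasible start and Zhu's acceptance parameters, we prove that $\mathbb P(T>N)=N^{-(n-m)2^{l-2}+o(1)}$ on every such problem. The same steps with a filter or a suitable penalty function give an exponential tail. For the control set, a power-law lower bound persists under damped BFGS updating. We also construct quartic problems on the sphere on which, with a suitable constant model Hessian, a control set of any length and a funnel both have infinite expected running time. In high dimension they typically need more iterations than any prescribed power of $n$, where the filter needs $O(\log n)$.

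## 1 Introduction

We are concerned with trust region SQP methods for the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. We write $d=n-m$.

Such a method needs a rule for accepting trial steps. The classical rules use a penalty function or a filter [4,5]. A third family keeps only a bound on the constraint violation and lowers it from time to time. It includes the trust funnel of Gould and Toint [6], the method of Liu and Yuan [7], the funnel of Kiessling, Leyffer and Vanaret [8], and the control set of Zhu and Pu [2]. Zhu [1] analysed the control set with a single trust region. The motivation there is that a penalty function may reject good steps. That paper also observes that the length $l$ of the control set governs how strict the rule is, and chooses $l$ heuristically.

The available theory does not say which rule wastes fewer iterations, or what a larger $l$ buys. The global convergence theorems have much the same form for all the rules. Worst-case bounds for funnel-type methods [9,10] describe only the hardest instance of a class. Random starts have been studied for gradient descent, which avoids strict saddles almost surely [11] but can be delayed by a chain of them [12]. We know of no earlier result on how the acceptance rule affects the distribution of the running time on a fixed problem.

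We prove three such results for the number $T$ of iterations needed to come close to a local minimizer. The first two hold for every problem with regular constraints, nondegenerate KT points and a strongly convex combination of the constraints.

1. Take the model Hessian $bI$ with $b$ large, a nearly feasible random start, and acceptance parameters such as those of [1]. A filter, or a penalty function with a suitable fixed parameter, gives $T$ an exponential tail. The control set gives a power law with exponent exactly $d\,2^{l-2}$, so each additional entry doubles the exponent (Theorem 1).
2. With damped BFGS matrices, as implemented in [1], and for instance a Gaussian start, the tail is bounded below by a power law for all parameter values (Theorem 2).
3. If $b$ is only comparable to the Lagrange multiplier, no fixed length is enough. On explicit quartic problems, both the control set and the funnel rule of [8] have infinite mean running time. In high dimension they typically take at least $n^a$ iterations, for a prescribed $a$, against $O(\log n)$ for the filter (Theorem 3).

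The cause is the same each time. Near any KT point, including a maximizer or a saddle, the violation is tiny, and the bound may be lowered as if the run were over. It is never raised again. On curved constraints a bound $U$ restricts all later steps to length $O(U^{1/2})$. This scale already appears in [1, Lemma 8]; our work is to determine how small $U$ becomes, and how often. We borrow the finite-length argument of Łojasiewicz, in the discrete form of [13], and a volume estimate in the spirit of Bowen and Ruelle [14]. Chaining saddles, as in Theorem 3, is an idea from [12].

The results have limits. The upper bounds are proved only for model Hessians $bI$ and nearly feasible starts. The problems of Theorem 3 have symmetries, and we do not claim that infinite means are generic. A code with a first order stopping test would stop at the maximizer or saddle in those runs that come within its tolerance. We do not treat negative curvature steps or second order corrections.

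Section 2 describes the algorithm, Sect. 3 proves the general results, and Sect. 4 treats the quartic problems.

## 2 The algorithm

### 2.1 Step computation

Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let $P(x)$ be the orthogonal projector onto the null space of $A(x)$. Norms are Euclidean, $h=\frac12\|c\|^2$ and $\mathcal L=f+\lambda^Tc$. A subscript $k$ denotes evaluation at $x_k$. A KT point is a point with $c=0$ and $Pg=0$.

We use the Byrd–Omojokun step $s_k=v_k+t_k$ [3] in the form given in [1]. The normal step $v_k$ is the least-norm minimizer of $\|c_k+A_kv\|$ over $\|v\|\le\tau\Delta_k$, where $\tau\in(0,1)$. The tangent step $t_k$ solves

$$\min\ (g_k+B_kv_k)^Tt+\tfrac12t^TB_kt\quad\text{s.t.}\quad A_kt=0,\quad\|t\|^2\le\Delta_k^2-\|v_k\|^2 .$$

Either step may be replaced by its dogleg approximation. We put

$$\delta_k^f=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad \delta_k^{f,t}=-(g_k+B_kv_k)^Tt_k-\tfrac12t_k^TB_kt_k,\qquad \chi_k=\|P_k(g_k+B_kv_k)\| .$$

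### 2.2 Step acceptance

Fix $0<\gamma<\beta<1$ and $\theta,\zeta,\eta_1,\sigma_1,\sigma_2\in(0,1)$, and write $x^+=x_k+s_k$. We compare four rules.

**Control set** [1]. The rule stores $l\ge2$ numbers $H_{k,1}\ge\dots\ge H_{k,l}$, initially all equal to some $u\ge\max\{h(x_0),1\}$. It uses the three tests

$$h_k=0,\quad h(x^+)\le H_{k,1};\tag{2}$$
$$h_k>0,\quad h(x^+)\le\beta h_k;\tag{3}$$
$$h_k>0,\quad f(x^+)\le f_k-\gamma h(x^+),\quad h(x^+)\le\beta H_{k,2},\tag{4}$$

and the switching condition

$$\chi_k>\sigma_1\|c_k\|^{\sigma_2},\qquad\delta_k^f\ge\zeta\delta_k^{f,t}.\tag{5}$$

- The iteration is *$f$-type* if one of (2)–(4) holds and (5) holds. The step is accepted if $f_k-f(x^+)\ge\eta_1\delta_k^f$.
- It is *$h$-type* if one of (2)–(4) holds and (5) fails. The step is accepted.
- Otherwise it is *$c$-type*. The step is accepted if $h_k-h(x^+)\ge\eta_1(h_k-\frac12\|c_k+A_ks_k\|^2)>0$.

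After an accepted $h$-type or $c$-type step, the largest entry is replaced by $(1-\theta)h_k+\theta h(x^+)$. For this rule we define

$$U_k=\max\{\|c_k\|,(2H_{k,2})^{1/2}\}.$$

**Funnel** (the rule of [8], in the Euclidean norm). The rule stores a number $U_k$, with $U_0\ge1$. If $\delta_k^f\ge\sigma_1\|c_k\|^2$, the step is accepted when $\|c(x^+)\|\le U_k$ and $f_k-f(x^+)\ge\eta_1\delta_k^f$. Otherwise it is accepted when $\|c(x^+)\|\le\beta U_k$, and then $U_{k+1}=(1-\theta)U_k+\theta\|c(x^+)\|$. In all other cases $U_{k+1}=U_k$.

**Filter** [5]. For $j=k$ and for every earlier iterate $x_j$ held in the filter, the step must satisfy $\|c(x^+)\|\le\beta\|c_j\|$ or $f(x^+)\le f_j-\gamma\|c(x^+)\|$. If $\delta_k^f>0$, it must also satisfy $f_k-f(x^+)\ge\eta_1\delta_k^f$.

**Penalty function.** Let $\phi=f+\mu\|c\|$ with $\mu$ fixed. The step is accepted if

$$\phi_k-\phi(x^+)\ge\eta_1\big(\delta_k^f+\mu\|c_k\|-\mu\|c_k+A_ks_k\|\big)>0 .$$

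### 2.3 The algorithm

> **Algorithm 1**
>
> **Initialization:** Choose an acceptance rule, $x_0$, $B_0$, $0<\tau_1<1\le\tau_2$ and $0<\bar\Delta<\Delta_0<\hat\Delta$. Set $k=0$.
>
> **Step 1:** If $x_k$ is a KT point, stop. Otherwise compute $s_k$ and apply the rule.
>
> **Step 2:** If the step is rejected, keep $x_k$ and $B_k$, and set $\Delta_{k+1}=\tau_1\Delta_k$.
>
> **Step 3:** If it is accepted, set $x_{k+1}=x_k+s_k$ and choose $B_{k+1}$. Let $\Delta_{k+1}$ be $\max\{\Delta_k,\bar\Delta\}$ or $\min\{\max\{\tau_2\Delta_k,\bar\Delta\},\hat\Delta\}$.
>
> **Step 4:** Increase $k$ by one and return to Step 1.

With the control set, and a ratio test deciding between the two radii in Step 3, this is the algorithm of [1]. Our results do not depend on how that decision is made. For a fixed $\epsilon>0$, the *running time* is

$$T=\inf\{k:\ x_k\text{ is within distance }\epsilon\text{ of a local minimizer of (1)}\},\qquad\inf\emptyset=\infty .$$

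## 3 Running time from a random start

We work under the following assumptions. The first three concern the problem.

**Assumptions**

- **A1.** $f$ and $c$ are twice continuously differentiable. The feasible set $M$ is nonempty, and $A$ has full row rank on $M$.
- **A2.** $\omega^Tc$ is strongly convex on $\mathbb R^n$ for some unit vector $\omega$.
- **A3.** At each KT point, $W=\nabla^2_{xx}\mathcal L$ is nondegenerate on the null space of $A$.
- **A4.** $\sigma_2=\frac12$, $\beta\ge\max\{\frac34,1-\eta_1\}$ and $B_k=bI$. The parameter $\mu$ is sufficiently large, depending on the problem. Then $b$ is sufficiently large, depending on the problem and on the parameters other than $l$.
- **A5.** $x_0$ is drawn from $\Omega=\{x:\|c(x)\|\le b^{-3/2}\}$, with a density bounded above and away from zero.

*Remark 1* Assumption A2 holds for spheres, products of spheres and orthogonality constraints, and remains true when further constraints are added. It makes $M$ and $\Omega$ compact. The values $\sigma_2=0.5$, $\beta=0.9999$ and $\eta_1=10^{-4}$ used in [1] satisfy A4.

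By A1–A3 the set $\mathcal K$ of KT points is finite. In this section $\epsilon$ is less than half the least distance between two of them. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. In Lemmas 1–4 they do not depend on $b$.

For $x\in\Omega$ put

$$v(x)=-A(x)^\dagger c(x),\qquad p(x)=P(x)g(x),\qquad\chi(x)=\|p(x)\|,\qquad G(x)=x+v(x)-p(x)/b .$$

We call the step from $x$ with radius $\Delta$ *regular* if $\|v(x)\|\le\tau\Delta$. In that case the normal step is $v(x)$, we have $c+As=0$ and $\chi_k=\chi(x_k)$, and $t$ is the projection of $-p(x)/b$ onto the ball of radius $(\Delta^2-\|v(x)\|^2)^{1/2}$. The step is *full* if $x+s=G(x)$.

**Lemma 1** *Let $x\in\Omega$. If $\Delta\ge\bar\Delta$, the step from $x$ is regular and full. Every regular step satisfies $x+s\in\Omega$ and*

$$\kappa\|c(x)\|\le\|s\|\le C\|c(x)\|+\chi(x)/b\le C/b,\tag{6}$$
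$$\kappa\|s\|^2\le\|c(x+s)\|\le C\|s\|^2,\qquad|\chi(x+s)-\chi(x)|\le C\|s\|.\tag{7}$$

*Moreover, for a constant $\nu>0$ with $3\mu\ge4(\nu+1)$,*

$$\phi(x+s)\le f(x)-\delta^f,\qquad\delta^f\ge\delta^{f,t}-\nu\|c(x)\|,\qquad\delta^{f,t}\ge\tfrac12\chi(x)\|t\|.\tag{8}$$

*Proof* The maps $A^\dagger$ and $p$ are $C^1$ near $M$. They are therefore bounded and Lipschitz on a fixed set $\{\|c\|\le r_0\}$, which contains $\Omega$ for large $b$. This gives (6) and the first claim.

Since $c+As=0$, Taylor's theorem gives $\|c(x+s)\|\le C\|s\|^2\le Cb^{-2}$, so $x+s\in\Omega$. By A2, $\omega^Tc(x+s)\ge\kappa\|s\|^2$. Thus (7) holds.

Since $v\perp t$ and $b\|t\|\le\chi$, we have $\delta^{f,t}=\chi\|t\|-\frac b2\|t\|^2\ge\frac12\chi\|t\|$. Also $\delta^{f,t}-\delta^f=g^Tv+\frac b2\|v\|^2\le\nu\|c\|$, where $\nu$ is independent of $b$ and $\mu$ because $b\|c\|\le1$. Take $\mu\ge\frac43(\nu+1)$. Then, for large $b$,

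$$\phi(x+s)\le f(x)+g^Ts+C(1+\mu)\|s\|^2\le f(x)-\delta^f.\qquad\square$$

Two consequences of (8) will be used often:

$$\phi(x)-\phi(x+s)\ge\delta^f+\mu\|c(x)\|\ge\|c(x)\|+\tfrac12\chi(x)\|t\|,\qquad\phi(x+s)\le f(x)+\nu\|c(x)\|.\tag{9}$$

From now on $x_0\notin\mathcal K$, which holds almost surely.

**Lemma 2** *The algorithm never stops. Under the penalty and filter rules, $x_{k+1}=G(x_k)$ for all $k$. Under the control set and funnel rules:*

1. *all steps are regular, and $\Delta_k\ge\kappa\min\{1,U_k^{1/2}\}$;*
2. *a step with $\|c(x_k+s_k)\|\le\beta U_k$ is accepted, and no $c$-type step is accepted;*
3. *$\|c_{k+1}\|\le U_{k+1}\le U_k$, and an accepted step satisfies $\|s_k\|\le CU_k^{1/2}$.*

*Proof* A regular step from a point outside $\mathcal K$ is nonzero, so by (7) it leads to an infeasible point. Hence the algorithm cannot stop while the steps are regular.

For any points $x$ and $x^+$ with $\phi(x^+)\le f(x)+\nu\|c(x)\|$, the inequalities $\beta\ge\frac34$ and $3\mu\ge4(\nu+1)$ give

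$$\|c(x^+)\|\le\beta\|c(x)\|\quad\text{or}\quad f(x^+)\le f(x)-\|c(x^+)\|.\tag{10}$$

Consider the penalty or filter rule, and suppose that all steps before $k$ were full and accepted. Then $\Delta_k\ge\bar\Delta$, so $s_k$ is full. It passes the penalty test by (9). Also by (9), $\phi(x^+)\le\phi(x_j+s_j)\le f_j+\nu\|c_j\|$ for every $j\le k$, so (10) holds with $x=x_j$. Finally, $f_k-f(x^+)\ge\delta_k^f$ by (8). So the filter accepts the step too.

For the other two rules we also use induction. Suppose that the bound on $\Delta_k$ holds. Since $U_k\ge\|c_k\|$,

$$\|v(x_k)\|\le Cb^{-3/4}\|c_k\|^{1/2}\le\tau\Delta_k,$$

and the step is regular. By (8), the test $f_k-f(x^+)\ge\eta_1\delta_k^f$ is passed whenever $\delta_k^f\ge0$. This proves claim 2 for the funnel.

For the control set, a feasible iterate occurs only at $k=0$. There (2) holds and the step is accepted. If $h_k>0$, then (10) shows that one of (3), (4) holds exactly when $h(x^+)\le\beta\max\{h_k,H_{k,2}\}$, that is, when $\|c(x^+)\|\le\beta^{1/2}U_k$. Such a step is accepted. Any other step is $c$-type. Its acceptance would give $h(x^+)\le(1-\eta_1)h_k\le\beta h_k$, which is (3), so it is rejected.

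Replacing the largest entry cannot increase the second largest. Hence $\|c_{k+1}\|\le U_{k+1}\le U_k$ for the control set, and this is immediate for the funnel. The bound on $\|s_k\|$ follows from (7).

After an acceptance, $\Delta_{k+1}\ge\bar\Delta$. After a rejection, $C\Delta_k^2\ge\|c(x^+)\|>\beta U_k$, so $\Delta_{k+1}\ge\kappa U_{k+1}^{1/2}$ with $\kappa$ independent of $k$. $\square$

Next we show that the control set changes only during an initial phase in which $c_k$ converges quadratically.

**Lemma 3** *There is $K_0\ge1$, independent of $b$, such that $\mathcal Q=\{x\in\Omega:\chi(x)^2\le K_0b\|c(x)\|\}$ has the following properties.*

1. *If iteration $k$ is $h$-type, then $x_k\in\mathcal Q$.*
2. *A regular step from $x\in\mathcal Q$ satisfies $\|c(x+s)\|\le\frac12\|c(x)\|$.*
3. *If a regular step from $x\in\Omega$ ends in $\mathcal Q$, then $\chi(x)\le\sigma_1\|c(x)\|^{1/2}$ and $\|c(x+s)\|\le C\|c(x)\|^2$. In particular $x\in\mathcal Q$.*

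*Proof* If the first inequality in (5) fails, claim 1 is clear. If the second fails, (8) gives $(1-\zeta)\chi_k\|t_k\|\le2\nu\|c_k\|$. By Lemma 2, $\|t_k\|\ge\min\{\chi_k/b,\kappa\|c_k\|^{1/2}\}$. Hence $\chi_k^2\le K_0b\|c_k\|$ for a suitable $K_0$.

For claim 2, (6) and (7) give $\|c(x+s)\|\le C(b^{-3/2}+K_0/b)\|c(x)\|$.

For claim 3, they give

$$\chi(x)\le\chi(x+s)+C\|s\|\le Cb^{1/2}\|s\|\le Cb^{1/2}\|c(x)\|+Cb^{-1/2}\chi(x).$$

Thus $\chi(x)\le Cb^{1/2}\|c(x)\|\le Cb^{-1/4}\|c(x)\|^{1/2}$ and $\|s\|\le C\|c(x)\|$. The claim follows for large $b$. $\square$

The derivative of $G$ is singular at KT points, and the algorithm is discontinuous in $x_0$. So probabilities cannot be estimated by a change of variables. Instead we compare runs that start on the same level set of $c$. The *history* of a run up to $j$ records which of the three radius formulas was used at each iteration $k<j$. There are at most $3^j$ histories.

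**Lemma 4** *Let two runs start at $x_0,x_0'\in\Omega$ with $c(x_0)=c(x_0')$, and have the same history up to $j$. Then $\|x_0-x_0'\|\le2^j\|x_j-x_j'\|$. If step $j-1$ is accepted, then also*

$$\|c(x_j)-c(x_j')\|\le C(\|s_{j-1}\|+\|s_{j-1}'\|)\,\|x_j-x_j'\|.\tag{11}$$

*Proof* We show by induction that corresponding iterates $x,x'$ satisfy $\|c(x)-c(x')\|\le b^{-1/2}\|x-x'\|$. A rejection changes nothing, so consider accepted steps $s,s'$. They have the same radius.

The induction hypothesis gives $\|v(x)-v(x')\|\le Cb^{-1/2}\|x-x'\|$. The radii of the two tangent subproblems differ by at most $\tau(1-\tau^2)^{-1/2}\|v(x)-v(x')\|$. Projection onto a ball is 1-Lipschitz in the point and in the radius. Therefore

$$\|s-s'\|\le Cb^{-1/2}\|x-x'\|\le\tfrac12\|x-x'\|,$$

and the distance between the iterates is at worst halved.

Next, $c(x+s)=\int_0^1(A(x+rs)-A(x))s\,dr$, and likewise for $x'$. Since $A$ is Lipschitz on bounded sets, subtraction gives

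$$\|c(x+s)-c(x'+s')\|\le C(\|s\|+\|s'\|)\|x-x'\|.$$

This proves (11). By (6), it also restores the induction hypothesis. $\square$

We now fix $b$, taking it also larger than $\|W\|$ at every KT point. Constants may from here on depend on $b$, $l$, $\epsilon$ and the density of $x_0$.

At a KT point $x^*$ we have $Dp(x^*)=PW$, and hence

$$J:=DG(x^*)=P(I-W/b).$$

The range of $J$ is the null space of $A(x^*)$. On that space $J$ is symmetric, with eigenvalues in $(0,2)\setminus\{1\}$. So $J$ is diagonalizable. If $x^*$ is not a local minimizer, one of its eigenvalues exceeds 1.

**Lemma 5** *Under each rule the following hold.*

1. *$\mathbb P(\operatorname{dist}(x_j,\mathcal K)\le\delta)\le C^{j+1}\delta^d$ for all $j$ and $\delta>0$.*
2. *If $x^*\in\mathcal K$ is not a local minimizer, there are a ball $V$ centred at $x^*$ and $\rho>1$ such that, for all $j$ and $K$,*

$$\mathbb P\big(x_k,x_{k+1}\in V\text{ and }x_{k+1}=G(x_k)\text{ for }j\le k\le j+K\big)\le C^{j+1}\rho^{-K}.$$

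*Proof* By the coarea formula and A5, it suffices to bound the $d$-dimensional measure of each event on each level set of $c$ in $\Omega$. A subset of such a level set with diameter $D$ has measure at most $CD^d$.

For claim 1, fix a history and a KT point. By Lemma 4, the relevant starting points form a set of diameter at most $2^{j+1}\delta$. Summing over histories and KT points gives the claim.

For claim 2, let $\Pi$ be the spectral projector of $J$ for the eigenvalues above 1, and let $\bar z$ be a corresponding eigenvector. Let $P_0$ be the orthogonal projector onto the $(d-1)$-dimensional space $\{z:A(x^*)z=0,\ z\perp\bar z\}$. If $A(x^*)z=0$ and $P_0z=0$, then $z$ is a multiple of $\bar z$, so $\Pi z=z$. Hence there is $C_*$ with

$$\|z\|\le C_*\big(\|A(x^*)z\|+\|P_0z\|+\|\Pi z\|\big)\quad\text{for all }z.\tag{12}$$

Take two runs in the event that start on the same level set and have the same history up to $j+1$. Put $z=x_{j+1}-x'_{j+1}$. If $V$ is small, (11) gives $\|A(x^*)z\|\le\|z\|/(4C_*)$. If also $\|\Pi z\|\le\|z\|/(4C_*)$, then $\|z\|\le2C_*\|P_0z\|$ by (12).

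Suppose instead that $\|\Pi z\|>\|z\|/(4C_*)$. Use a norm $|\cdot|$ in which an eigenbasis of $J$ is orthonormal. Then $z$ lies in a cone $|(I-\Pi)z|\le\Lambda|\Pi z|$ with a fixed $\Lambda\ge1$. Let $1+2\eta$ be the least eigenvalue of $J$ above 1. For small $V$, the next difference $z^+$ satisfies $|z^+-Jz|\le\eta|\Pi z|$. Hence

$$|\Pi z^+|\ge(1+\eta)|\Pi z|,\qquad|(I-\Pi)z^+|\le(\Lambda+\eta)|\Pi z|\le\Lambda|\Pi z^+|.$$

So $z^+$ lies in the same cone. Repeating this $K$ times inside $V$ gives $\|z\|\le C\rho^{-K}$ with $\rho=1+\eta$.

In both cases $\|z\|\le C(\|P_0z\|+\rho^{-K})$. Cover $P_0V$ by $C\rho^{K(d-1)}$ cubes of side $\rho^{-K}$. By Lemma 4, the starting points with a given history and with $P_0x_{j+1}$ in a given cube form a set of diameter at most $C2^j\rho^{-K}$. The total measure is at most $C(3\cdot2^d)^j\rho^{-K}$. $\square$

Put $R(x)=\chi(x)+\|c(x)\|^{1/2}$. On $\Omega$, the map $(c,p)$ vanishes exactly on $\mathcal K$, and by A3 its derivative is injective there. Also, the Lagrangian is stationary at each KT point. So if $x^*$ is a KT point nearest to $x\in\Omega$, then

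$$\|x-x^*\|\le CR(x),\qquad|\phi(x)-f(x^*)|\le CR(x)^2.\tag{13}$$

**Lemma 6** *Under each rule, $\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|\le C(\phi_i-\phi_j)^{1/2}$ for $i<j$. In particular the whole path has length at most $C$.*

*Proof* Consider an accepted step. We have $R_k\|v_k\|\le C\|c_k\|$ and $\|c_k\|^{1/2}\|t_k\|\le\|c_k\|+\chi_k\|t_k\|$. So (9) gives $\phi_k-\phi_{k+1}\ge\kappa R_k\|s_k\|$.

Let $D(r)$ be the distance from $r\in\mathbb R$ to the finite set $f(\mathcal K)$. By (13) and $\|s_k\|\le CR_k$, we have $D\le CR_k^2$ on $[\phi_k-\kappa R_k\|s_k\|,\phi_k]$. Therefore

$$\|s_k\|\le C\int_{\phi_{k+1}}^{\phi_k}D(r)^{-1/2}dr .$$

Now sum over $k$. The integral of $D^{-1/2}$ over an interval of length $L$ is at most $CL^{1/2}$. $\square$

**Lemma 7** *Let $N\ge2$. Under the penalty and filter rules, $\mathbb P(T>CN)\le Ce^{-N}$. Under the control set rule,*

$$\mathbb P\big(T>CN\log N,\ \inf\nolimits_kU_k\ge N^{-2}\big)\le Ce^{-N}.$$

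*Proof* Let $\kappa_0$ be a small constant. For the first two rules put $\delta=\kappa_0$. For the control set put $\delta=\kappa_0/N$, and assume that $\inf_kU_k\ge N^{-2}$. Call $k$ *quiet at* $x^*$ if $R_k\le\delta$ and $x^*$ is the KT point nearest to $x_k$. Let $I(x^*)$ be the smallest interval of integers containing all such $k$.

If $i<j$ are quiet at $x^*$, then $\phi_i-\phi_j\le C\delta^2$ by (13). So Lemma 6 gives $\|x_k-x^*\|\le C\delta$ for all $k\in I(x^*)$. Trial points from these iterates have violation at most $C\delta^2$, and they are accepted by Lemma 2 if $\kappa_0$ is small. The first index of $I(x^*)$ is 0 or follows an acceptance. Hence all steps in $I(x^*)$ are full and accepted.

If $x^*$ is a local minimizer, no index in $I(x^*)$ is less than $T$. For the other KT points, apply claim 2 of Lemma 5 and sum over $j$. For a large constant $C_1$, outside an event of probability $Ce^{-N}$, any of their intervals that starts at $j$ has at most $C_1(j+N)$ elements.

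Now count the indices that are not quiet. At an accepted one, either $\chi_k>\delta/2$ or $\|c_k\|>\delta^2/4$. In the first case $\|s_k\|\ge\kappa\delta$ by Lemma 2. In the second case the preceding accepted step, if there is one, has length at least $\kappa\delta$ by (7). By Lemma 6 there are at most $C/\delta$ such indices. Rejections occur only for the control set, and by claim 1 of Lemma 2 at most $C\log N$ occur in a row. So the number $N_1$ of indices that are not quiet is at most $C$ for the first two rules, and at most $CN\log N$ for the control set.

Let $j_1<j_2<\cdots$ be the left endpoints of the intervals that start before $T$. Then

$$j_i\le N_1+C_1\sum_{i'<i}(j_{i'}+N),$$

and $T$ satisfies the same bound with the sum taken over all these intervals. There are at most $|\mathcal K|$ of them, so $T\le C(N_1+N)$. $\square$

It remains to find the probability that the control set collapses.

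**Lemma 8** *Under the control set rule, $\mathbb P(\inf_kU_k<N^{-2})\le(\log N)^CN^{-d2^{l-2}}$ for large $N$.*

*Proof* On this event, $l-1$ entries of the control set eventually lie below $\frac12N^{-4}$. An entry made at iteration $k$ is at least $(1-\theta)h_k$. So there are $l-1$ iterations of $h$-type with $\|c_k\|\le C_0N^{-2}$, where $C_0=(1-\theta)^{-1/2}$.

Let $k$ be the last of these $l-1$ iterations, and let $j$ be the first index with $\|c_j\|\le C_0N^{-2}$. Then $j+l-2\le k$. By Lemmas 2 and 3, the points $x_0,\dots,x_k$ lie in $\mathcal Q$, all steps from them are accepted, and $\|c_{i+1}\|\le C\|c_i\|^2$ for $i<k$. Hence

$$j\le\log_2\log N+C,\qquad\|c_{j+l-2}\|\le CN^{-2^{l-1}}.$$

Since $x_{j+l-2}\in\mathcal Q$, (13) places it within $CN^{-2^{l-2}}$ of $\mathcal K$. Apply claim 1 of Lemma 5 and sum over the possible values of $j$. $\square$

**Lemma 9** *Under the control set rule, for each integer $j\ge1$ there is $\kappa>0$ such that $\mathbb P(T>N)\ge\kappa N^{-d2^{l-2}-m2^{1-j}}$ for large $N$.*

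*Proof* Let $x^*$ maximize $f$ on $M$. By A3 it is not a local minimizer. Let the columns of $Z$ be an orthonormal basis of the null space of $A(x^*)$, and put $K=j+l-2$. Since $J$ is invertible on that null space, the map

$$x\mapsto\big(c(x),\ Z^T(G^K(x)-x^*)\big)$$

is a $C^1$ diffeomorphism near $x^*$. For small $r$ and a small constant $\kappa_0$, consider the points $x_0$ near $x^*$ with

$$r/2\le\|c(x_0)\|\le r,\qquad\|Z^T(G^K(x_0)-x^*)\|\le\kappa_0r^{2^{K-1}}.$$

They have probability at least $\kappa r^{m+d2^{K-1}}$.

Put $\tilde x_i=G^i(x_0)$. By (6) and (7), $\|c(\tilde x_{i+1})\|\ge\kappa\|c(\tilde x_i)\|^2$. So $\|c(\tilde x_K)\|\ge\kappa r^{2^K}$, with $\kappa$ independent of $\kappa_0$. The map $x\mapsto(c(x),Z^T(x-x^*))$ is also a chart at $x^*$. Therefore, for small $\kappa_0$ and $r$,

$$\chi(\tilde x_K)\le C\big(\|c(\tilde x_K)\|+\kappa_0r^{2^{K-1}}\big)\le\sigma_1\|c(\tilde x_K)\|^{1/2}.$$

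Applying claim 3 of Lemma 3 backwards, we obtain $\chi(\tilde x_i)\le\sigma_1\|c(\tilde x_i)\|^{1/2}$ for all $i\le K$, and $\|c(\tilde x_j)\|\le Cr^{2^j}$. By claim 2 of that lemma, each of these full steps satisfies (3). So iterations $0,\dots,K$ are $h$-type and $x_i=\tilde x_i$.

The $l-1$ iterations $j,\dots,K$ enter values no larger than $h_j$. Hence $U_{K+1}\le\|c_j\|\le Cr^{2^j}$. By Lemma 2, every later accepted step has length at most $Cr^{2^{j-1}}$. The points $x_0,\dots,x_{K+1}$ are within $Cr$ of $x^*$, so $T\ge\kappa r^{-2^{j-1}}$. Choose $r$ so that this bound equals $2N$. $\square$

We can now state the main result.

**Theorem 1** *Suppose that A1–A5 hold. Under the penalty and filter rules, $\mathbb P(T>N)\le Ce^{-\kappa N}$ for all $N$. Under the control set rule with length $l\ge2$,*

$$\lim_{N\to\infty}\frac{\log\mathbb P(T>N)}{\log N}=-(n-m)\,2^{l-2}.$$

*In particular, for the control set, $\mathbb E\,T^a$ is finite if $0<a<(n-m)2^{l-2}$ and infinite if $a>(n-m)2^{l-2}$.*

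*Proof* The upper bounds follow from Lemmas 7 and 8. The lower bound follows from Lemma 9, since $j$ is arbitrary. $\square$

The heavy tail is not an artifact of the short steps imposed by A4. Let $B_0$ be a fixed positive definite matrix, and suppose that after each accepted step

$$B_{k+1}=\Gamma\Big(B_k,\frac{s_k}{\|s_k\|},\frac{y_k}{\|s_k\|}\Big),\qquad y_k=\nabla_x\mathcal L(x_{k+1},\lambda)-\nabla_x\mathcal L(x_k,\lambda).\tag{14}$$

Here $\lambda$ is the least squares multiplier at $x_k$, and $\Gamma$ is locally Lipschitz and preserves positive definiteness. Constant matrices have this form. So does Powell's damped BFGS update [15], which is used in [1].

**Theorem 2** *Suppose that A1–A3 and (14) hold, and that $x_0$ has a density bounded away from zero near a maximizer $x^*$ of $f$ on $M$. Then, under the control set rule with any parameter values, $\mathbb P(T>N)\ge\kappa N^{-n2^{l+1}}$ for large $N$.*

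*Proof* We first study $l$ unrestricted SQP steps from an infeasible point $x_0$ near $x^*$. They are defined by $A_is_i=-c_i$ and $P_i(g_i+B_is_i)=0$. Since $\|y_i\|\le C\|s_i\|$, induction over these finitely many steps shows that the $B_i$ stay in a compact set of positive definite matrices. It also gives

$$\kappa\|c_i\|\le\|s_i\|\le C\|x_i-x^*\|,\qquad\kappa\|s_i\|^2\le\|c_{i+1}\|\le C\|s_i\|^2.\tag{15}$$

In particular $s_i\ne0$, so $x_i$ and $B_i$ are continuous in $x_0$.

Take $Z$ as in Lemma 9, and put $\xi_i=Z^T(x_i-x^*)$. By A3, $S=-Z^TWZ$ is positive definite. Linearizing the equations for $s_i$ at $x^*$ gives

$$\xi_{i+1}=(I+D_i)\xi_i+O(\|c_i\|)+o(\|\xi_i\|),\qquad D_i=(Z^TB_iZ)^{-1}S.\tag{16}$$

In the norm $|\xi|=(\xi^TS\xi)^{1/2}$ we have $|(I+\alpha D_i)\xi|\ge|\xi|$ for all $\alpha\ge0$.

Fix a value of $c(x_0)$ with small norm $r$, and let $\xi_0$ range over the ball $|\xi_0|\le r^{2/3}$. On its boundary, (15) and (16) give

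$$\xi_{l-1}=(I+D_{l-2})\cdots(I+D_0)\xi_0+o(|\xi_0|).$$

Multiplying each $D_i$ and the error term by $\alpha\in[0,1]$ gives a homotopy to the identity that does not vanish on the boundary. By the Brouwer degree, $\xi_{l-1}=0$ for some starting point $\hat x_0$.

For this run, (16) gives $|\xi_i|\le2|\xi_{i+1}|+C\|c_i\|$, and (15) gives $\|c_{i+1}\|\le C(|\xi_i|+\|c_i\|)^2$. Backward induction yields $|\xi_i|\le C\|c_i\|$ for $i<l$. By (15),

$$\kappa r^{2^i}\le\|c_i\|,\ \|s_i\|,\ \|x_i-x^*\|\le Cr^{2^i}\qquad(0\le i<l).\tag{17}$$

Now let $\|x_0-\hat x_0\|\le r^{2^l}$, and let $e_i$ be the distance between the pairs $(x_i,B_i)$ of the two runs. The vectors $s_i$ and $y_i$ are Lipschitz in this pair. The normalization in (14) therefore gives $e_{i+1}\le Cr^{-2^i}e_i$. Thus $e_i\le Cr^{2^l-2^i+1}=o(r^{2^i})$ for $i<l$, and (17) holds for all these starting points.

For small $r$, these $l$ steps lie inside their trust regions and satisfy (3). They are $h$-type, because $\chi_i\le C\|c_i\|\le\sigma_1\|c_i\|^{\sigma_2}$. So the algorithm takes them, and $\max\{h_l,H_{l,1}\}\le h_0\le Cr^2$.

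The quantity $\max\{h_k,H_{k,1}\}$ never increases: it bounds $h(x^+)$ for every accepted step, and so it bounds every new entry. By A2, each later accepted step satisfies

$$\kappa\|s_k\|^2\le\omega^Tc_{k+1}-\omega^T(c_k+A_ks_k)\le\|c_{k+1}\|+\|c_k\|\le Cr .$$

Hence $T\ge\kappa r^{-1/2}$ with probability at least $\kappa r^{n2^l}$. $\square$

## 4 Problems with infinite expected running time

The exponent in Theorem 1 is large when $l$ or $d$ is large. That protection relies on $b$ being much larger than the Lagrange multipliers. We now show that it can vanish when the multiplier is about $2b$.

Write $x=(y,z,w)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ with $n\ge3$. For $q\ge4$ put

$$c(x)=\tfrac12(\|x\|^2-1),\qquad F(x)=\|y\|^2+\tfrac12z^2+\tfrac q2\|y\|^2w^2,\qquad f=F-2b\,c.\tag{18}$$

Then $\nabla F=((2+qw^2)y,\ z,\ q\|y\|^2w)$. At a KT point with $y\ne0$ we have $z=0$, and the $z$-direction has negative curvature. At $(0,\pm1,0)$ the $w$-direction has negative curvature. So the only local minimizers are the global ones, $(0,0,\pm1)$. We take $\epsilon=\frac14$.

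**Theorem 3** *Let $a\ge1$, and fix the parameters other than $l$ and $\mu$, with $\beta\ge\max\{\frac34,1-\eta_1\}$. There are $q$ and $b$, independent of $n$ and $l$, such that the following holds for problem (18) with $B_k=bI$, $\mu=14b/5$ and $x_0$ uniform on the unit sphere.*

1. *For each $n\ge3$ and $l\ge2$, the control set and funnel rules satisfy $\mathbb P(T>N)\ge\kappa N^{-1/a}$ for large $N$, so that $\mathbb E\,T=\infty$. The penalty and filter rules satisfy $\mathbb P(T>N)\le Ce^{-\kappa N}$.*
2. *For each $l$, with probability tending to one as $n\to\infty$, the control set and funnel rules have $T\ge n^a$, while the penalty and filter rules have $T\le C\log n$, with $C$ independent of $n$.*

*Proof* Put $\kappa_\theta=\min\{2,-\frac12\log_2(1-\theta)\}$. Choose an integer $j$ with $(j-1)\kappa_\theta\ge18a$, let $q=6j+2$, and take $b$ large. The first and second derivatives of $F$ and $c$ on the ball of radius 2 are bounded independently of $n$. Hence so are all constants before the last step of the proof.

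*Step 1: Lemma 2 applies.* The steps for $f$ and $F$ coincide, because $P\nabla c=0$. So (6) and (7) hold with constants independent of $b$. A regular step has $c(x+s)=\frac12\|s\|^2$. Therefore

$$\phi(x+s)\le f(x)-\delta^f+\big(C-\tfrac32b+\tfrac12\mu\big)\|s\|^2,\qquad g^Tv=\nabla F^Tv+2b\,c(x).\tag{19}$$

Thus (8) holds with $\nu=2b+C$, and $3\mu\ge4(\nu+1)$ for large $b$. The proof of Lemma 2 uses only these facts and the condition on $\beta$. We may also assume that $|c|\le\frac1{16}$ on $\Omega$.

*Step 2: after a full step the model predicts an increase of $f$.* Let $s_{k-1}$ be full and accepted. Then $c_k=\frac12\|s_{k-1}\|^2$, and (7) gives $\chi_k\le(b+C)\|s_{k-1}\|$. Hence $\delta_k^{f,t}\le\chi_k^2/(2b)\le(b+C)c_k$. By (19),

$$\delta_k^f\le\delta_k^{f,t}-g_k^Tv_k\le-(b-C)c_k<0 .\tag{20}$$

If step $k$ is accepted, it therefore updates the control set or the funnel.

*Step 3: the path passes close to a saddle.* Put $X=\|y\|/|z|$ and $Y=|w|/|z|$. A regular step has $t=-\alpha p(x)$ with $0<\alpha\le1/b$, so $x+s=(1+O(1/b))x-\alpha\nabla F(x)$. It follows that

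$$X^+=X\big(1-\alpha'(1+qw^2)\big),\qquad Y^+=Y\big(1+\alpha'(1-q\|y\|^2)\big)\tag{21}$$

for some $\alpha'\in[\alpha/2,2\alpha]$. We now fix $b$ so large that both factors lie in $[\frac12,2]$ and $3\alpha'<1$. Later constants may depend on $b$ and $l$. By (21), $X$ and $XY$ never increase.

Suppose that $qw_0^2\le\|y_0\|^2$ and that $X_0$ is large. While $X\ge2$ and $qw^2\le\|y\|^2$, we have $\|y\|^2\ge\frac12$ and $qw^2\le2$. Bernoulli's inequality then gives

$$Y^+/Y\le1-3j\alpha'\le(1-3\alpha')^j\le(X^+/X)^j.$$

So $Y/X^j$ and $Y/X$ do not increase, and the condition $qw^2\le\|y\|^2$ persists. From the first iterate with $X<2$ onwards, we therefore have

$$XY\le\delta^3,\qquad\text{where }\ \delta^3:=2^{j+1}X_0^{1-j}.$$

As long as $X\ge\delta^2$, we have $|w|\le\max\{\|y\|,|z|\}$, and the iterate is not within $\frac14$ of a minimizer. So either $T=\infty$, or $X$ crosses the window $[\delta^2,\delta]$ before time $T$. In the second case the window contains at least $\log_2(1/\delta)-1$ successive distinct iterates. Each has $X,Y\le\delta$, and hence $\chi\le\|\nabla F-x\|\le C\delta$.

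*Step 4: the bound collapses.* Consider the control set or the funnel. A step from the window satisfies $|c(x+s)|\le\frac1{16}|c(x)|+C\delta^2$. Discard the first $\lceil\frac12\log_2(1/\delta)\rceil$ distinct iterates of the window. At the remaining ones, and at their trial points, $|c|\le C\delta^2$.

If one of these trial points is rejected, then $U_k\le C\delta^2$ by Lemma 2. Otherwise all these steps are full and accepted. By (20), at least $\frac12\log_2(1/\delta)-C$ updates then occur in a row. For small $\delta$ there are at least $l$ of them, and the control set ends with $U\le C\delta^2$. The funnel ends with

$$U\le C\delta^2+C(1-\theta)^{\frac12\log_2(1/\delta)}.$$

In every case the run leaves the window with $U\le C\delta^{\kappa_\theta}$ and $|w|\le C\delta$. All later accepted steps have length at most $C\delta^{\kappa_\theta/2}$, and $|w|$ must reach $\frac34$. Hence $T\ge\kappa\delta^{-\kappa_\theta/2}$. By the choice of $j$,

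$$T\ge\kappa X_0^{3a}\qquad\text{if }qw_0^2\le\|y_0\|^2\text{ and }X_0\ge C.\tag{22}$$

*Step 5: the penalty and filter rules.* Here all steps are full and accepted, so $\alpha'\ge1/(2b)$. By (21), after $k_1\le C(1+\log^+X_0)$ steps we have $X\le1$ and $q\|y\|^2\le\frac12$ for good, while $Y_{k_1}\ge2^{-k_1}Y_0$. From then on $Y$ grows by a factor of at least $1+1/(4b)$ per step. Once $Y\ge16$, the iterate is within $\frac14$ of a minimizer. Thus

$$T\le C\big(1+\log^+X_0+\log^+(1/Y_0)\big).\tag{23}$$

*Step 6: probabilities.* The quantities in (22) and (23) depend only on the direction of $x_0$. So we may compute them from a standard Gaussian vector $(y,z,w)$.

Fix $n$ and let $L\ge1$. The event $\{\|y\|\ge1,\ qw^2\le1,\ |z|\le1/L\}$ has probability at least $\kappa/L$, and on it $X_0\ge L$. Also, $\log^+X_0$ and $\log^+(1/Y_0)$ have exponential tails. With (22) and (23), this proves claim 1.

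As $n\to\infty$, the inequalities $n^{2/5}\le X_0\le n$, $Y_0\ge1/n$ and $qw^2\le\|y\|^2$ hold with probability tending to one. This proves claim 2. $\square$

*Remark 2* In Theorems 1 and 3, the filter and the penalty function reject no step at all. The whole difference in running time therefore arises from the rejection of full SQP steps by infeasibility control.
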